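# Semidefinite Representation of Convex-Concave Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial that is convex-concave on the whole space, or on a neighborhood of a product of two compact convex sets, is shown to have an exact semidefinite representation there. Its minimax problems over compact spectrahedral shadows in this domain are therefore semidefinite programs. No curvature condition, sum-of-squares condition, or constraint qualification is needed. The neighborhood cannot be dropped: some matrix-convex quartic inequality has no semidefinite representation. The proof gives no bound on the size of the representation.

**Key Words.** Directions of constancy, convex-concave polynomials, spectrahedral shadows, robust constraints, sums of squares.

## 1. Introduction

A function $\psi(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, is *convex-concave* if it is convex in $x$ and concave in $u$. A *spectrahedral shadow*, or simply a shadow, is a projection of the solution set of a linear matrix inequality. Following Ref. 2, a *semidefinite representation* of $\psi$ on $X\times U$ is a shadow $T$ such that

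$$\psi(x,u)=\min\{a^Tu+b:(x,a,b)\in T\},\qquad x\in X,\ u\in U. \tag{1}$$

Wolkowicz (Ref. 1) calculated the cone of directions of constancy of a faithfully convex function, such as a convex polynomial. This cone is needed for optimality conditions and duals that hold without a constraint qualification. Every semidefinite program has such a dual (Ref. 3). It is thus natural to ask which polynomial programs are exactly semidefinite programs.

The known general results require a sum-of-squares certificate for the Hessian or strictly positive curvature (e.g., Refs. 4–6). Convexity and semialgebraicity alone do not suffice (Ref. 7). For convex-concave functions, Ref. 2 gives examples of (1) and rules for combining them. Convex polynomials can be minimized approximately in polynomial time (Ref. 8), but that result gives no exact representation.

We prove (1) for every polynomial that is convex-concave on $\mathbb R^n\times\mathbb R^m$, or on a neighborhood of a compact convex $X\times U$ (Theorem 4.1). This covers minimax problems and robust constraints with compact shadows as uncertainty sets. Convex polynomials are the case $m=0$. We also show that the conclusion fails for the cone-constrained convex programs of Ref. 9, already in degree four (Example 4.2).

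The proof has two parts. In Section 2, the directions of constancy are refined to a flag of subspaces. Induction on their dimensions shows that the gap between the tangent planes of $\psi$ is comparable to the square of a semialgebraic pseudometric. In Section 3, we show that every semialgebraic kernel of finite rank with this property is a sum of squares.

Several tools are borrowed. For convex functions of finite type, the quasi-distance and the weighted leading part appear in Refs. 10–11. The rescaling in Section 2 is modeled on weighted resolution of singularities (e.g., Ref. 12). Tensor evaluation is due to Scheiderer (Ref. 13), and the passage from a factorization to a shadow follows Ref. 14. Tarski's transfer principle and semialgebraic choice are used freely (e.g., Ref. 15).

We write $f\lesssim g$ if $f\le Cg$ for a real constant $C$, and $f\asymp g$ if also $g\lesssim f$.

## 2. Directions of Constancy and a Metric

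All sets in this section are semialgebraic. Write $z=(x,u)$. An affine map is *split* if it acts separately on $x$ and $u$. Fix $p\ge2$, and let $\mathcal P$ be the space of polynomials of degree at most $p$, modulo those that are affine in $x$ and affine in $u$. For $\psi\in\mathcal P$, put $S=\psi_{xx}\oplus(-\psi_{uu})$ and

$$M_z(h,k)=\sum_{j=2}^p\Big(|D_x^j\psi(z)[h,\dots,h]|+|D_u^j\psi(z)[k,\dots,k]|\Big),\qquad d_\psi(z,z')=M_z(z'-z)^{1/2},$$

$$K(z,z')=\psi(z)+\psi_u(z)(u'-u)-\psi(z')-\psi_x(z')(x-x'). \tag{2}$$

These objects are compatible with split changes of variables. For an open convex set $O$, let $\mathcal C(O)$ consist of those $\psi\in\mathcal P$ with $S\succeq0$ on $O$.

**Lemma 2.1.** Suppose that $\psi\in\mathcal C(O)$ and that $C\subset O$ is compact and convex. For $z,z'\in C$ and $\zeta,\zeta'$ in a bounded set,

$$M_z(\zeta+\zeta')\lesssim M_z(\zeta)+M_z(\zeta'),\qquad M_{z'}(\zeta)\lesssim M_z(\zeta)+M_z(z'-z). \tag{3}$$

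Hence $d=d_\psi$ is a *quasi-distance* on $C$, i.e., it vanishes on the diagonal and satisfies symmetry and the triangle inequality up to constant factors. If $C=X\times U$, then $K\asymp d^2$ on $C\times C$. The constants do not depend on $\psi$.

**Proof.** For small $h,k$, put

$$\alpha_z(h)=\psi(x+h,u)+\psi(x-h,u)-2\psi(z),\qquad \beta_z(k)=2\psi(z)-\psi(x,u+k)-\psi(x,u-k).$$

These are weighted integrals of nonnegative univariate polynomials. By equivalence of norms, they are comparable to $M_z(h,0)$ and $M_z(0,k)$. They are convex, and scaling $\zeta$ by a fixed factor changes $M_z(\zeta)$ by a bounded factor. This gives the first inequality. Next,

$$\alpha_{z+h'}(h)+\alpha_{z-h'}(h)+2\alpha_z(h')=\alpha_z(h+h')+\alpha_z(h-h'),$$

$$\alpha_{z+k}(h)+\alpha_{z-k}(h)+\beta_{z+h}(k)+\beta_{z-h}(k)=2\alpha_z(h)+2\beta_z(k),$$

and the first identity also holds for $\beta$. All terms are nonnegative. This proves the second inequality for a short step in $x$ or $u$, and a bounded number of such steps leads from $z$ to $z'$.

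Finally, add and subtract $\psi(c)$ in (2), where $c=(x,u')$. Equivalence of norms gives $K\asymp M_c(z'-z)$. By (3), this is comparable to $M_z(z'-z)$. $\square$

Call a semialgebraic family of quasi-distances *metrizable* if it is comparable, with uniform constants, to a semialgebraic family of pseudometrics. The next lemma also holds with parameters, since its constructions are semialgebraic.

**Lemma 2.2.** Let $d$ be a semialgebraic quasi-distance on $W$. Let $\varrho:W\to[0,\infty)$ and $\pi:W\to\mathbb R^j$ be bounded and semialgebraic. Suppose that

$$d(z,z')+\varrho(z)+\varrho(z')\asymp|\pi(z)-\pi(z')|+\varrho(z)+\varrho(z'), \tag{4}$$

and that $d$ is metrizable on the family of balls $B_a=\{z:d(a,z)\le\varrho(a)\}$ with $\varrho(a)>0$. Then $d$ is metrizable on $W$.

**Proof.** Let $\rho_a$ be the pseudometric on $B_a$. For a small $\kappa>0$, put $b_a=(\kappa\varrho(a)-\rho_a(a,\cdot))_+$ on $B_a$, and $b_a=0$ elsewhere or if $\varrho(a)=0$. If $b_a(z)>0$ and $z'\notin B_a$, then $d(z,z')\gtrsim\varrho(a)$. So the $b_a$ are uniformly Lipschitz for $d$.

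The function $r=\sup_ab_a$ is Lipschitz, and $r\ge\kappa\varrho$. If $b_a(z)\ge r(z)/2>0$, the ball of radius $r(z)$ about $z$ lies in $B_a$. We may therefore replace $\varrho$ by a small multiple of $r$, and assume that $|\varrho(z)-\varrho(z')|\le d(z,z')/2$. Redefine $B_a,\rho_a,b_a$ accordingly.

For a large constant $L$, put

$$\tilde\pi_i(z)=\sup\{\pi_i(a)-L\rho_a(a,z):z\in B_a\},$$

with $\tilde\pi=\pi$ where $\varrho=0$. By (4), $|\tilde\pi-\pi|\lesssim\varrho$, and only points $a$ with $\rho_a(a,z)\lesssim\varrho(a)/L$ affect the supremum. For these points, $B_a$ contains every $z'$ with $d(z,z')<\kappa\varrho(z)$. Thus $\tilde\pi_i(z)-\tilde\pi_i(z')\lesssim d(z,z')$ for such $z'$. For all other $z'$, the same bound follows from (4).

Consequently, the pseudometric

$$\rho(z,z')=|\tilde\pi(z)-\tilde\pi(z')|+\sup_a|b_a(z)-b_a(z')|$$

satisfies $\rho\lesssim d$. Taking $a=z$ and $a=z'$ gives $\rho\gtrsim\min\{d,\varrho(z)+\varrho(z')\}$. With (4), this gives $\rho\gtrsim d$. $\square$

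For $\psi\in\mathcal C(O)$ and $z\in O$, define

$$V_j(z)=\{\zeta:M_z(\tau\zeta)=O(\tau^j)\text{ as }\tau\downarrow0\},\qquad 2\le j\le p+1.$$

By (3), these are subspaces, each the product of an $x$-part and a $u$-part. They agree at points at distance zero, and $V_3(z)=\ker S(z)$. The last one, $V_{p+1}(z)$, is the product of the cones of directions of constancy of $\psi(\cdot,u)$ and $\psi(x,\cdot)$, after their tangents have been subtracted.

Translate a given point of $O$ to the origin, and write $V_j=V_j(0)$ and $\Lambda=V_{p+1}$. Choose a basis of $x$-vectors and $u$-vectors $e_i$ adapted to this flag, and declare it orthonormal. Give $e_i$ the *weight* $\omega_i=1/j$ if $e_i\in V_j\setminus V_{j+1}$, and $\omega_i=0$ if $e_i\in\Lambda$. This grades $\mathcal P$. Put

$$\delta_se_i=s^{\omega_i}e_i,\qquad F_j=\operatorname{span}\{e_i:\omega_i\ge1/j\},$$

so that $\delta_0$ is the projection onto $\Lambda$. By (3), $M_{\delta_sz}(\delta_s\zeta)\lesssim s$ for small $z,\zeta,s$. Hence $s^{-1}\psi\circ\delta_s$ stays bounded in $\mathcal P$ as $s\downarrow0$. Thus

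$$\psi=\psi_0+\text{terms of weight greater than }1, \tag{5}$$

where $\psi_0$ has weight 1. Being the limit, $\psi_0$ lies in $\mathcal C(\delta_0^{-1}O)$.

Let $\mathfrak g$ be the nilpotent Lie algebra of split vector fields $\xi(z)=b+Az$ with $\delta_0b=0$ and $Ae_i\in\operatorname{span}\{e_l:\omega_l>\omega_i\}$. It is graded by *degrees* in $(0,1/2]$, where a field of degree $\omega$ lowers the weight of a polynomial by $\omega$. Put

$$G=\exp\mathfrak g,\qquad\mathfrak h=\{\xi\in\mathfrak g:\xi\psi_0=0\text{ in }\mathcal P\}.$$

**Lemma 2.3.** Let $\psi^*=\psi_0+\chi$, where $\chi$ has only terms of weight less than 1. Suppose that $\psi^*$ is convex-concave near $z^*$ and that $\ell=\delta_0z^*\in O$. Then its flag at $z^*$ satisfies $\dim V_j^*\le\dim V_j$. If equality holds for all $j$, then $\psi^*\circ g=\psi_0$ and $g\ell=z^*$ for some $g\in G$.

**Proof.** Let $\zeta\in F_j\setminus F_{j-1}$, and let $\zeta_0$ be its part of weight $1/j$. Rescaling by $\delta_s$ gives

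$$\lim_{s\to\infty}s^{-1}M^{\psi^*}_{z^*}(s^{1/j}\zeta)=M^{\psi_0}_\ell(\zeta_0)=\lim_{s\downarrow0}s^{-1}M^\psi_\ell(s^{1/j}\zeta_0)>0.$$

So $M^{\psi^*}_{z^*}(\tau\zeta)$ has degree exactly $j$ in $\tau>0$. Therefore $V^*_{j+1}\cap F_j=\{0\}$, which proves the inequality.

In the case of equality, $V_j^*$ is a complement of $F_{j-1}$. Some $g\in G$ then maps $\ell$ to $z^*$ and the flag $V$ to $V^*$. The argument for (5), applied at $\ell$, shows that $\psi^*\circ g$ has no terms of weight less than 1. But it differs from $\psi_0$ only by such terms. $\square$

By this lemma and homogeneity, the flag of $\psi_0$ at each $\ell\in\Lambda\cap O$ is again $V$.

**Lemma 2.4.** Every nonzero $\xi\in\mathfrak h$ has degree $1/2$ and satisfies $\xi(\ell)\ne0$ for $\ell\in\Lambda\cap O$.

**Proof.** First, let us show that, for a polynomial $f$ that is convex-concave near $z$,

$$D^3f(z)[a,b,\cdot]=0\qquad\text{for }a,b\in\ker S(z). \tag{6}$$

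If $a,b$ are both $x$-vectors, this follows by polarization, because $f_{xx}[a,a]$ has a minimum at $z$. Two $u$-vectors are treated in the same way. Let $a$ be an $x$-vector and $b$ a $u$-vector. Then $D^4f(z)[a,a,b,b]$ is a second derivative of $f_{xx}[a,a]$ at a minimum, and of $f_{uu}[b,b]$ at a maximum. It is therefore zero. The Cauchy–Schwarz inequality now shows that $f_{xx}(z+\tau b)a$ and $f_{uu}(z+\tau a)b$ are $O(|\tau|^{3/2})$. This proves (6).

Since $\mathfrak h$ is graded, we may take $\xi$ homogeneous. Translate $\ell$ to 0, and write $\xi=b+Az$. The flow of $\xi$ preserves $\psi_0$. If $b=0$, then $A$ preserves the flag $V$, which forces $A=0$. So $b\ne0$.

Suppose that the degree is less than $1/2$, so that $b\in V_3$. Let $\gamma(\tau)$ be the orbit of 0, for small $\tau$, and let $S$ refer to $\psi_0$. For $a\in V_3$, we have $S(\gamma(\tau))e^{\tau A}a=0$. Differentiating and using (6), we get $AV_3\subset V_3$. Hence $\ker S(\gamma(\tau))=V_3$, and this space contains $\gamma'(\tau)=e^{\tau A}b$.

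Choose a representative of $\psi_0$ whose gradient and mixed Hessian vanish at 0. By (6), $\nabla^2\psi_0(\gamma(\tau))a$ is constant for $a\in V_3$, and so is zero. Thus $\nabla\psi_0$ vanishes along $\gamma$, and (2) gives $K(0,\gamma(\tau))=0$. By Lemma 2.1, $\gamma(\tau)\in\Lambda$. Since also $\delta_0\gamma(\tau)=0$, we get $b=0$, a contradiction. $\square$

**Theorem 2.1.** Suppose that $\psi\in\mathcal C(O)$ and that $C\subset O$ is compact and convex. Then the family $d_\phi$, for $\phi\in\mathcal C(O)$ near $\psi$, is metrizable on $C$.

**Proof.** We prove the following local statement for each $z_0\in C$: for some $\epsilon>0$, the family $d_\phi$ is metrizable on the balls $\{z'\in C:d_\phi(z,z')\le\epsilon\}$ with $(\phi,z)$ near $(\psi,z_0)$. The theorem then follows by compactness and Lemma 2.2, with $\varrho$ constant and $\pi=0$.

We use induction on $\sum_j\dim V_j(z_0)$, for all $\psi,O,C$ at once. Take $z_0=0$. It suffices to metrize $d_\phi$ on a neighborhood $W$ of $L=C\cap\Lambda$.

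*Step 1: Choice of a center.* Write $\mathfrak g=\mathfrak h\oplus\mathfrak g'$ with $\mathfrak g'$ graded. Choose a linear map $\Pi:\mathcal P\to\mathfrak g'$ that sends weight $1-\omega$ to degree $\omega$, vanishes on weights at least 1, and satisfies $\Pi(\eta\psi_0)=\eta$ on $\mathfrak g'$. Consider

$$\Pi(\phi\circ g)=0,\qquad g=\exp(\xi+\eta),\quad\xi\in\mathfrak h,\ \eta\in\mathfrak g'. \tag{7}$$

At $(\phi,\xi,\eta)=(\psi,0,0)$, the derivative in $\eta$ is triangular with unit diagonal, by (5). Thus (7) determines a smooth semialgebraic function $\eta(\phi,\xi)$ nearby. Comparing terms of degree $1/2$ shows that $\partial\eta/\partial\xi$ has no component of that degree at $(\psi,0)$.

For $z$ near $L$, determine $\xi=\xi(\phi,z)$ by

$$\langle g^{-1}z,\xi'(\delta_0z)\rangle=0\qquad\text{for all }\xi'\in\mathfrak h. \tag{8}$$

For $\phi=\psi$ and $z=\ell\in L$, a solution is $\xi=0$. The derivative there is the form $-\langle\xi(\ell),\xi'(\ell)\rangle$, which is definite by Lemma 2.4. So $\xi(\phi,z)$ exists and tends to 0 as $(\phi,z)$ approaches $\{\psi\}\times L$.

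Modulo $V_3$, the derivative of $\xi\mapsto g0$ at $(\psi,0)$ is the injective map $\xi\mapsto\xi(0)$. Since $S(z)[\zeta,\zeta]\le M_z(\zeta)\lesssim|\zeta|^2$, the centers belonging to $z$ and $z'$ satisfy

$$d_\phi(g0,g'0)\asymp|\xi(\phi,z)-\xi(\phi,z')|. \tag{9}$$

*Step 2: Choice of a scale.* Put

$$\phi^*=s^{-1}\phi\circ g\circ\delta_s,\qquad z^*=\delta_s^{-1}g^{-1}z.$$

Let $s(\phi,z)$ be the infimum of those $s>0$ for which the coordinates of $z^*-\delta_0z$, and the coefficients of $\phi^*$ of weight less than 1, all lie in $[-1,1]$. It tends to 0 as $(\phi,z)$ approaches $\{\psi\}\times L$. As $\phi^*$ and $z^*$ are bounded at this scale, $d_\phi(z,g0)\lesssim\sqrt s$; by a limit, this also holds when $s=0$. Together with (9), this gives (4), with $\pi=\xi$ and $\varrho$ any fixed positive multiple of $\sqrt s$.

*Step 3: The flag becomes smaller.* Let $\mathcal K$ be the compact set of limit points of the pairs $(\phi^*,z^*)$ with $s>0$, as $(\phi,z)$ approaches $\{\psi\}\times L$. Each of its members has the form $(\psi_0+\chi,z^*)$ of Lemma 2.3, with $\psi_0+\chi\in\mathcal C(\delta_0^{-1}O)$ and $\ell=\delta_0z^*\in L$. By (7), (8), and the choice of $s$,

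$$\Pi\chi=0,\qquad z^*\perp\mathfrak h(\ell),\qquad(\chi,z^*-\ell)\ne0.$$

Suppose that its flag has the same dimensions as $V$. Take $g$ from Lemma 2.3, and write $g^{-1}=\exp(\xi+\eta)$. By Lemma 2.4, $\mathfrak h$ is central, so $\psi_0+\chi=\psi_0\circ\exp\eta$. If $\eta\neq0$, its component of lowest degree is also that of $\Pi\chi$. Hence $\eta=0$, $\chi=0$, and $z^*=\ell-\xi(\ell)$. Orthogonality gives $z^*=\ell$, a contradiction. So the induction hypothesis applies to every member of $\mathcal K$.

*Step 4: Gluing.* Let $L_1$ be a compact convex neighborhood of $L$ in $\Lambda\cap O$, and put

$$C^*=\{z:\delta_0z\in L_1,\ |z-\delta_0z|\le R\}.$$

By the proof of Lemma 2.3, $V^*_{p+1}\cap\ker\delta_0=\{0\}$ throughout $\mathcal K$. By compactness, for large $R$, the distance from $z^*$ to the part of $C^*$ with $|z-\delta_0z|=R$ is bounded away from zero on $\mathcal K$.

Choose a bounded open convex $O^*\supset C^*$ with closure in $\delta_0^{-1}O$. Take $\epsilon$ small, and then $W$ small and $\phi$ close to $\psi$. Then $\phi^*\in\mathcal C(O^*)$. Since $M_{z^*}$ is nondecreasing along rays, $\delta_s^{-1}g^{-1}$ maps the ball of radius $\epsilon\sqrt s$ about $z$ in $W$ into the ball of radius $\epsilon$ about $z^*$ in $C^*$. The latter balls are metrizable, by induction and a finite cover of $\mathcal K$. Lemma 2.2, with $\varrho=\epsilon\sqrt s$, completes the induction. $\square$

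## 3. Sums of Squares

The notation of this section is independent of Section 2. Let $k\supseteq\mathbb R$ be a real closed field. A *kernel* on a product $\mathcal X\times\mathcal Y$ of semialgebraic sets is a finite sum

$$K(x,y)=\sum_ia_i(x)b_i(y)$$

with $a_i,b_i$ semialgebraic, but not necessarily continuous. It is *sos* if it is a finite sum of squares of kernels.

Throughout, $Z$ is a real semialgebraic set, $\rho$ is a semialgebraic pseudometric on $Z$, and $D$ is a kernel on $Z\times Z$ with $D\asymp\rho^2$. We shall show that $D$ is sos.

An element of a real closed field $\Omega\supseteq k$ is *bounded* if its absolute value is below some real number. It then differs by an infinitesimal from a real number $\operatorname{st}a$. We use the following three facts.

**(A)** For $x\in\mathcal X(\Omega)$ and $y\in\mathcal Y(\Omega)$, the *tensor value* of $K$ is $\sum a_i(x)\otimes b_i(y)$ in $A=\Omega\otimes_k\Omega$. If it is a sum of squares, then $K$ is sos on a product of $k$-semialgebraic sets containing $(x,y)$ (cf. Ref. 13). Indeed, the identity follows from finitely many $k$-linear relations among its left factors and among its right factors. Take the two sets on which these relations can be satisfied, and choose solutions semialgebraically.

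If such a product exists for all $\Omega,x,y$, then finitely many cover $\mathcal X\times\mathcal Y$, by compactness. Refining them to a partition into products shows that $K$ is sos. In treating $(x,y)$, we may thus shrink $\mathcal X,\mathcal Y$ around $x,y$, and replace either point by one of the same type over $k$.

**(B)** If $|K|$ is bounded by an element of $k$, then

$$K(x,y)=\sum_j\lambda_j(x)K(x_j,y),\qquad|\lambda_j|\le2,$$

with $x_j\in\mathcal X(k)$. To see this, choose a basis among the functions $K(x,\cdot)$ whose determinant has at least half the supremal absolute value, and use Cramer's rule.

**(C)** Every ordered field extends to a *symmetrically complete* one, in which every chain of closed bounded intervals has a common point. Such a field is real closed and is a full power series field $\mathbb R((\Gamma_0))$ (Ref. 16). By fixing one coordinate at a time, the intersection property extends to chains of nonempty closed bounded convex semialgebraic sets.

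**Lemma 3.1.** Suppose that $k$ is symmetrically complete and $x\in Z(\Omega)$. Then there is a $k$-semialgebraic function $\varphi$ on $Z$ with

$$|\varphi(z)-\varphi(z')|\le\rho(z,z')\le\varphi(z)+\varphi(z'), \tag{10}$$

such that $\varphi(x)/s$ is infinitesimal whenever $\varphi(x)\le s$ and $0<s\in k$.

**Proof.** Call $0<r\in k$ *admissible* if $\rho(x,z_r)\le r$ for some $z_r\in Z(k)$. If there is no such $r$, take $\varphi=\rho(\cdot,z)$ for any $z\in Z(k)$.

Otherwise, choose a maximal set of admissible numbers, any two of which differ by a factor of at least 3. The corresponding balls of radius $2r$ about $z_r$ form a chain. For each ball, take the closed convex hull of the functions $D(\cdot,z)$ with $z$ in the ball. These hulls lie in a finite-dimensional space, and have a common member $\Phi$ by (C). For each chosen $r$,

$$\Phi(z_r)\lesssim r^2,\qquad\Phi(z)\gtrsim(\rho(z,z_r)-2r)_+^2.$$

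Choose $z(\epsilon)$ semialgebraically with $\Phi(z(\epsilon))\le\inf\Phi+\epsilon$, and put $\varphi=\lim_{\epsilon\downarrow0}\rho(\cdot,z(\epsilon))$. Then (10) holds, and $\varphi(z_r)\lesssim r$. Hence $\varphi(x)\le C_1r$ for all admissible $r$, with one real constant $C_1$.

Now let $\varphi(x)\le s$. On $\{\varphi\le s\}$, we have $D\lesssim s^2$; apply (B) there. For each real $\epsilon>0$, this set contains a $k$-point $z$ with $|\lambda_j(z)-\operatorname{st}\lambda_j(x)|\le\epsilon$ for all $j$, by transfer. Therefore

$$\rho(x,z)^2\lesssim D(x,z)-D(z,z)\lesssim\epsilon s^2.$$

So every positive real multiple of $s$ is admissible, and $\varphi(x)/s$ is infinitesimal. $\square$

In $A$, write $E\preceq F$ if $F-E$ is a sum of squares. Expanding products shows that

$$\pm a\preceq a',\quad\pm b\preceq b'\quad\Longrightarrow\quad\pm ab\preceq a'b'. \tag{11}$$

Let $A_0$ be the ring spanned by the tensors $a\otimes b$ with bounded factors. Let $\mathfrak M$ be the kernel of the homomorphism $A_0\to\mathbb R$ given by $a\otimes b\mapsto\operatorname{st}(ab)$. It is spanned by those tensors that have an infinitesimal factor. By (11), each $a\in A_0$ satisfies $\pm a\preceq C$ for some real $C$. If $a\in\mathfrak M$, this holds for every real $C>0$.

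For the next lemma, suppose that $k=\mathbb R((\Gamma_0))\subset\Omega=\mathbb R((\Gamma))$ and that $t$ is a monomial with exponent outside $\Gamma_0$. Let $\lambda:\Gamma\to\mathbb Q$ be linear, zero on $\Gamma_0$, and equal to 1 at the exponent of $t$.

Multiplying each monomial of exponent $\gamma$ by $\lambda(\gamma)$ defines a $k$-derivation $\partial$. It satisfies $\partial t=t$ and sends bounded elements to infinitesimals. Multiplying instead by $q^{\lambda(\gamma)}$ defines a $k$-embedding $\sigma_q:\Omega\to\Omega$, when $q>0$ is real or $q-1$ is infinitesimal. Let $\partial$ act on the first factor of $A$.

Let $k_1$ be the real closure of $k(t)$ in $\Omega$, and let a bar denote the map $A\to\Omega\otimes_{k_1}\Omega$. With rational exponents $\theta$, put

$$r^\theta=t^\theta\otimes t^{-\theta},\qquad\delta=r-1,\qquad H_e=\sum_{0\le\theta\le e}r^\theta\mathfrak M.$$

A real combination of powers $q^\theta$, $0\le\theta\le2$, that is nonnegative for $q>0$ is a sum of two squares with exponents in $[0,1]$. Inequalities between such combinations therefore hold for $r$ in the order $\preceq$.

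**Lemma 3.2.** If $E\in H_2$ and $\bar E=\overline{\partial E}=0$, then $\pm E\preceq\epsilon\delta^2$ for every real $\epsilon>0$.

**Proof.** Let $\mathcal Z$ consist of the elements of $A$ satisfying the conclusion, and let $\mathcal N=\{g:g^2\in\mathcal Z\}$. Both are $A_0$-modules, and $\equiv$ will denote congruence modulo $\mathcal Z$. If $g^2\preceq\delta^2$, then $g\mathfrak M\subset\mathcal N$ and $g\mathcal N\subset\mathcal Z$. This applies to $g\in\mathcal N$, and to $g=r^\theta-r^{\theta'}$ with $\theta,\theta'\in[0,1]$. Also, by (11),

$$ar^\theta\equiv a(1+\theta\delta),\qquad a\in\mathfrak M,\ 0\le\theta\le2. \tag{12}$$

Let $B$ be the ring of bounded elements of $k_1$, and put $\Delta c=c\otimes1-1\otimes c$. First, let us show that every $c\in B$ satisfies

$$r^\theta\Delta c\in\mathcal N\quad(0\le\theta\le1),\qquad\Delta c\equiv\delta(1\otimes\partial c). \tag{13}$$

The elements satisfying (13) form a subring $B'$, since

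$$\Delta(ab)=(1\otimes a)\Delta b+(1\otimes b)\Delta a+\Delta a\,\Delta b.$$

It contains the bounded elements of $k$. Let $c=\kappa t^e$ be bounded, with $\kappa\in k$ and $0<|e|\le1/2$. Then $c$ is infinitesimal, and

$$r^\theta\Delta c=(1\otimes c)(r^{\theta+e}-r^\theta)=(c\otimes1)(r^\theta-r^{\theta-e}).$$

One of $\theta\pm e$ lies in $[0,1]$, which gives the first part of (13). The second follows from (12) and $\delta\Delta c\equiv0$. By taking powers, $B'$ contains all bounded $\kappa t^e$ with $e\in\mathbb Q$.

Next, suppose that $c\in B$ is a root of $f(Y)=\sum a_iY^i$, where $a_i\in B'$ and $f'(c)$ is not infinitesimal. Then

$$w\,\Delta c=-\sum(c^i\otimes1)\Delta a_i$$

for some $w\in A_0\setminus\mathfrak M$. Since $w^2\succeq\epsilon$ for some real $\epsilon>0$, the first part of (13) holds for $c$. Products of two differences then lie in $\mathcal Z$, so

$$(1\otimes f'(c))\Delta c\equiv-\sum(1\otimes c^i)\Delta a_i.$$

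As $1\otimes f'(c)$ is a unit of $A_0$, the second part holds as well.

Taking $f$ linear shows that $B'$ is local and contains the valuation ring of $k(t^{\mathbb Q})$. Taking $f$ arbitrary shows that $B'$ is henselian. The henselization of $k(t^{\mathbb Q})$ has divisible value group and residue field $\mathbb R$, so it is real closed and equals $k_1$. Hence $B'=B$. This proves (13).

Since $r^\theta-1=(r^{\theta/2}-1)(r^{\theta/2}+1)$, it follows that

$$r^\theta\Delta c\equiv\delta(1\otimes\partial c),\qquad c\in B,\ 0\le\theta\le2. \tag{14}$$

Now write $E=\sum r^{\theta_i}(a_i\otimes b_i)$, with bounded factors and each $a_ib_i$ infinitesimal. Since $B$ is a valuation ring, the $B$-module generated by the $a_i$ is free. Thus $a_i=\sum_jc_{ij}e_j$, where $c_{ij}\in B$ and the $e_j$ are bounded and independent over $k_1$. By (14) and (12),

$$E\equiv\sum_je_j\otimes v_j+\delta\sum_je_j\otimes w_j,$$

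where

$$v_j=\sum_ic_{ij}b_i,\qquad w_j=\sum_i(\theta_ic_{ij}+\partial c_{ij})b_i.$$

But $\bar E=\sum e_j\otimes v_j$ and $\overline{\partial E}=\sum\partial e_j\otimes v_j+\sum e_j\otimes w_j$. The hypotheses give $v_j=w_j=0$. $\square$

**Theorem 3.1.** Suppose that a kernel $D$ on $Z\times Z$ is comparable to the square of a semialgebraic pseudometric $\rho$. Then $D$ is sos.

**Proof.** We prove the following statement by induction on $j$. Let $k\supseteq\mathbb R$ be real closed. Let $\mathcal X,\mathcal Y$ be semialgebraic sets with semialgebraic maps into $Z(k)$, the image of $\mathcal X$ having dimension at most $j$. Then every kernel $K\asymp\rho^2$ on $\mathcal X\times\mathcal Y$ is sos. We suppress the two maps from the notation.

By transfer and (C), we may take $k$ symmetrically complete. Scale $K$ so that $K\ge\rho^2$. Fix $x,y$ as in (A), and take $\varphi$ from Lemma 3.1.

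*Case (i).* Some $s\in k$ lies weakly between $\varphi(x)$ and $\varphi(y)$. This always occurs if $j=0$. By Lemma 3.1, either $2\varphi(x)\le s\le\varphi(y)$ or $\varphi(y)\le s\le\varphi(x)/2$. After shrinking, (10) gives $K\asymp w^2$, where $w$ depends on only one argument and is either positive or identically zero. If $w=0$, there is nothing to prove. Otherwise, by (B), the tensor value of $K/w^2$ is a positive real number plus an element of $\mathfrak M$. So it is a sum of squares.

If Case (i) does not occur, then $\varphi(x)$ and $\varphi(y)$ have the same type over $k$. We may assume that $\varphi(x)=\varphi(y)=t$. By Lemma 3.1, the valuation of $t$ lies outside the value group of $k$. Choose a monomial group of $\Omega$ containing $t$ and the monomials of $k$. Maximal immediate extensions are unique in residue characteristic zero (Ref. 17), so we may enlarge $\Omega$ to reach the setting of Lemma 3.2.

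Let us show that we can arrange

$$a_i(x)=t^{\theta_i}\alpha_i,\qquad b_i(y)=t^{2-\theta_i}\beta_i, \tag{15}$$

with $\alpha_i,\beta_i$ bounded and $0\le\theta_i\le2$. Projection onto the terms with exponents in one coset of $\Gamma_0$ is $k$-linear. By Gaussian elimination and shrinking, we may thus assume that all $a_i(x),b_i(y)$ are nonzero and that the leading exponents of the $a_i(x)$ are distinct modulo $\Gamma_0$. Choose $\lambda$ to separate these exponents.

For $q=1,2,4,\dots$, the standard parts of $\sigma_qa_i(x)/a_i(x)$ form an invertible Vandermonde matrix. Applying its inverse over the bounded elements to the values $K(\sigma_qx,y')$, and using (10), we obtain

$$|a_i(x)b_i(y')|\lesssim(t+\varphi(y'))^2,\qquad y'\in\mathcal Y(\Omega).$$

Fix $i$, and consider the semialgebraic function $\sup\{|b_i(y')|:\varphi(y')=\tau\}$. Its value at $t$ lies in $k_1$. After moving a factor in $k$ from $b_i$ to $a_i$, the function is therefore comparable to $\tau^e$, for some $e\in\mathbb Q$, on an open $k$-interval $J\subset(0,\infty)$ containing $t$. Hence

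$$|b_i(y)|\lesssim t^e,\qquad|a_i(x)|\lesssim(t+\tau)^2\tau^{-e},\quad\tau\in J(\Omega).$$

If $0\le e\le2$, take $\tau=t$ and $\theta_i=2-e$. If $e>2$, then $J$ has a finite right endpoint, since $a_i(x)\ne0$. Choose $\tau\in J(k)$ with $\tau>t$, move the factor $\tau^{e-2}$ from $b_i$ to $a_i$, and take $\theta_i=0$. If $e<0$, then $J$ has a positive left endpoint. Choose $\tau\in J(k)$ with $\tau<t$, move $\tau^e$, and take $\theta_i=2$. This proves (15).

It remains to show that

$$F=\sum r^{\theta_i}(\alpha_i\otimes\beta_i),$$

the tensor value divided by $1\otimes t^2$, is a sum of squares. Put $F_0(q)=\sum\operatorname{st}(\alpha_i\beta_i)q^{\theta_i}$. Then $F-F_0(r)\in H_2$. For real $q>0$, (10) gives

$$F_0(q)=\operatorname{st}\big(K(\sigma_qx,y)/t^2\big)\ge(q-1)^2.$$

*Case (ii).* Suppose that $F_0(1)>0$. Then $F_0(r)\succeq\epsilon(1+r^2)$ for some real $\epsilon>0$. By (11), this term absorbs any element of $H_2$. So $F\succeq0$.

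*Case (iii).* Suppose that $F_0(1)=0$. Then $F_0'(1)=0$ and $c=F_0''(1)/2\ge1$. Write

$$F_0(q)-\tfrac12(q-1)^2=p_1(q)^2+p_2(q)^2.$$

Both $p_i$ vanish at 1. After a rotation, $p_1'(1)=\mu=(c-1/2)^{1/2}$.

We next restrict to the level $\varphi=t$, over the field $k_1$. Put $\beta_i(y')=t^{\theta_i-2}b_i(y')$. For a small real $\eta>0$, let

$$\mathcal Y_1=\{y'\in\mathcal Y:\varphi(y')=t,\ |\beta_i(y')-\operatorname{st}\beta_i|\le\eta\text{ for all }i\}.$$

Define two kernels in the arguments $(x',e)$ and $y'$ by

$$P=K(x',y')/t^2,\qquad Q=\frac1{2\mu}\sum_ie_i\beta_i(y').$$

Let $\hat x=(x,e)$, with $e_i=\theta_i\alpha_i+\partial\alpha_i$. At $(\hat x,y)$, the tensor values of $P$ and $2\mu Q$ over $k_1$ are $\bar F$ and $\overline{\partial F}$. Their ordinary values are infinitesimal, since $F_0(1)=F_0'(1)=0$.

For infinitesimal $\epsilon$, the binomial series gives

$$t^{-\theta_i}\sigma_{1+\epsilon}a_i(x)=\alpha_i+\epsilon e_i+\epsilon^2\Big[\tbinom{\theta_i}{2}\alpha_i+\text{infinitesimal}\Big].$$

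Also, $K(\sigma_{1+\epsilon}x,y')\ge\epsilon^2t^2$ on $\mathcal Y_1(\Omega)$, by (10). Thus, for small $\eta$,

$$P+2\mu\epsilon Q+(c-3/4)\epsilon^2\ge0\quad\text{at }(\hat x,y'),\text{ for all }y'\in\mathcal Y_1(\Omega). \tag{16}$$

The set of $\epsilon$ satisfying (16) is semialgebraic and contains all infinitesimals. So it contains an interval about 0 of positive real radius. Decrease $\eta$ until $Q(\hat x,\cdot)$ is so small that the minimizing $\epsilon$ always lies in this interval. We get

$$Q^2\le\vartheta P,\qquad\vartheta=\frac{c-3/4}{c-1/2}<1. \tag{17}$$

The element $t$ is transcendental over $k$, but algebraic over the field generated by $k$ and the image of $x$ in $Z$. This image therefore has transcendence degree less than $j$ over $k_1$. Hence $\hat x$ lies in a $k_1$-semialgebraic set $\mathcal X_1$, on which $\varphi=t$, whose image has dimension less than $j$, and such that (17) holds on $\mathcal X_1\times\mathcal Y_1$.

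On this product, $t^2(P-Q^2)\asymp\rho^2$. By induction,

$$P=Q^2+\sum_{l\ge1}Q_l^2$$

for some kernels $Q_l$. Put $Q_0=Q$. All the $Q_l$ are bounded by a real constant and are infinitesimal at $(\hat x,y)$, because this is true of $P$. By (B), their tensor values lift to elements $g_l\in\mathfrak M$. Put

$$h_l=g_l-\delta\,\partial g_l\in H_1.$$

Then $\bar h_l=\bar g_l$ and $\overline{\partial h_l}=0$. Consequently,

$$E=F-F_0(r)-2p_1(r)h_0-\sum_{l\ge0}h_l^2$$

lies in $H_2$ and satisfies $\bar E=\overline{\partial E}=0$. Finally,

$$F=(p_1(r)+h_0)^2+p_2(r)^2+\sum_{l\ge1}h_l^2+\big(\tfrac12\delta^2+E\big).$$

The last term is a sum of squares, by Lemma 3.2. Fact (A) now completes the induction. $\square$

## 4. Semidefinite Representation

**Theorem 4.1.** Let $\psi$ be a polynomial, and let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be convex. Suppose that one of the following holds:

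(a) $X$ and $U$ are compact, and $\psi$ is convex-concave on a neighborhood of $X\times U$;

(b) $\psi$ is convex-concave on $\mathbb R^n\times\mathbb R^m$.

Then $\psi$ has a semidefinite representation (1) on $X\times U$.

**Proof.** In (a), enlarge $X$ and $U$ to polytopes inside the neighborhood. By Lemma 2.1 and Theorem 2.1, the kernel $K$ of (2) is comparable to the square of a semialgebraic pseudometric on $X\times U$.

In (b), take $X=\mathbb R^n$ and $U=\mathbb R^m$. The polynomials $R^{-p}\psi(Rz)$ converge as $R\to\infty$. Apply the same two results to their limit, on the unit cube, and scale back. This gives a semialgebraic family of pseudometrics $\rho_R$, on the cubes of radius $R$, with $\rho_R^2\asymp K$ uniformly. Bounded semialgebraic functions of $R$ have limits. So $\rho=\lim\rho_R$ is a semialgebraic pseudometric with $\rho^2\asymp K$ everywhere.

In both cases, $K$ is sos by Theorem 3.1. Collecting the left factors into a vector $v$ gives

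$$K(z,z')=v(z)^TB(z')v(z),\qquad B(z')\succeq0.$$

Let $T$ consist of those $(x,a,b)$ for which some matrix $Y\succeq0$ satisfies

$$a^Tu'+b-\psi(z')-\psi_x(z')(x-x')=\langle Y,B(z')\rangle\quad\text{for all }z'=(x',u')\in X\times U.$$

These equations define an affine subspace in $(x,a,b,Y)$, so $T$ is a shadow. If $x\in X$ and $(x,a,b)\in T$, the choice $x'=x$ gives $a^Tu'+b\ge\psi(x,u')$ on $U$. Conversely, the tangent of $\psi(x,\cdot)$ at any $u\in U$ gives a point of $T$, with $Y=v(z)v(z)^T$. This proves (1). $\square$

**Corollary 4.1.** In Theorem 4.1, suppose also that $X$ and $U$ are shadows and that $U$ is nonempty and compact. Then

$$\{(x,s):x\in X,\ \psi(x,u)\le s\text{ for all }u\in U\}$$

is a shadow. In particular, $\inf_{x\in X}\max_{u\in U}\psi(x,u)$ is a semidefinite program.

**Proof.** A pair with $x\in X$ lies in this set if and only if there is $(x,a,b)\in T$ with $a^Tu+b\le s$ on $U$. For necessity, take the tangent at a maximizer of $\psi(x,\cdot)$ on $U$. The affine functions that are nonnegative on a shadow themselves form a shadow (e.g., Ref. 7). $\square$

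Two examples show the role of the neighborhood in (a).

**Example 4.1.** Let $G(x)$ be a symmetric matrix polynomial that is *matrix-convex*, i.e., $v^TG(x)v$ is convex on $\mathbb R^n$ for every $v$. Let the variables $(x,M)$, with $M$ symmetric, range over a compact box $X$. Put

$$\psi((x,M),Y)=\langle G(x)-M,Y\rangle,\qquad U_\epsilon=\{Y\succeq\epsilon I:\operatorname{tr}Y=1\}.$$

Then $\psi$ is convex-concave wherever $Y\succeq0$. For every small $\epsilon>0$, this region is a neighborhood of $X\times U_\epsilon$. By Corollary 4.1,

$$E_\epsilon=\{(x,M)\in X:\langle G(x)-M,Y\rangle\le0\text{ for all }Y\in U_\epsilon\}$$

is a shadow.

**Example 4.2.** The set $E_0=\{(x,M)\in X:G(x)\preceq M\}$ need not be a shadow, although $\psi$ is convex-concave on $X\times U_0$ itself.

Let $F$ be a convex quartic form that is not a sum of squares of polynomials. Such forms were shown to exist by Blekherman; Ref. 18 gives one in 272 variables. Using brackets for the polarization of $F$, define $G$ by

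$$\begin{pmatrix}1\\y\end{pmatrix}^TG(x)\begin{pmatrix}1\\y\end{pmatrix}=F(x)-4F[x,x,x,y]+6F[x,x,y,y].$$

The right side differs from $F(x-y)$ by an affine function of $x$. By homogeneity and continuity in the vector, $G$ is matrix-convex. Let $X$ contain $(x,G(x))$ for all $x$ in the unit cube. For each $y$, there is then an affine function, nonnegative on $E_0$, whose value at $(x,G(x))$ is $F(x-y)$.

Suppose that $E_0$ is a shadow. Then there is a finite-dimensional space of semialgebraic functions on $E_0$ whose sums of squares include all nonnegative affine functions (Ref. 13, Section 2). We now argue as in Ref. 7. Restrict this space to the graph of $G$, and choose $y$ inside the cube at which all its members are smooth. Then

$$F(x-y)=\sum_iw_i(x)^2$$

with each $w_i$ smooth at $y$. Necessarily, $w_i(x)=O(|x-y|^2)$. The quadratic Taylor terms of the $w_i$ therefore express $F$ as a sum of squares, a contradiction.

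## References

1. WOLKOWICZ, H., *Calculating the Cone of Directions of Constancy,* Journal of Optimization Theory and Applications, Vol. 25, No. 3, 1978.
2. JUDITSKY, A., and NEMIROVSKI, A., *On Well-Structured Convex-Concave Saddle Point Problems and Variational Inequalities with Monotone Operators,* Optimization Methods and Software, Vol. 37, 2022.
3. RAMANA, M. V., *An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications,* Mathematical Programming, Vol. 77, 1997.
4. HELTON, J. W., and NIE, J., *Semidefinite Representation of Convex Sets,* Mathematical Programming, Vol. 122, 2010.
5. SCHEIDERER, C., *Smooth Hyperbolicity Cones Are Second-Order Cone Representable,* arXiv:2509.17121, 2025.
6. NIE, J., *Polynomial Matrix Inequality and Semidefinite Representation,* Mathematics of Operations Research, Vol. 36, 2011.
7. SCHEIDERER, C., *Spectrahedral Shadows,* SIAM Journal on Applied Algebra and Geometry, Vol. 2, 2018.
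8. SLOT, L., STEURER, D., and WIEDMER, M., *Hesse's Redemption: Efficient Convex Polynomial Programming,* arXiv:2511.03440, 2025.
9. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program,* Journal of Mathematical Analysis and Applications, Vol. 83, 1981.
10. BRUNA, J., NAGEL, A., and WAINGER, S., *Convex Hypersurfaces and Fourier Transforms,* Annals of Mathematics, Vol. 127, 1988.
11. SCHULZ, H., *Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms,* Indiana University Mathematics Journal, Vol. 40, 1991.
12. ABRAMOVICH, D., TEMKIN, M., and WŁODARCZYK, J., *Functorial Embedded Resolution via Weighted Blowings Up,* Algebra and Number Theory, Vol. 18, 2024.
13. SCHEIDERER, C., *Second-Order Cone Representation for Convex Subsets of the Plane,* arXiv:2004.04196, 2020.
14. GOUVEIA, J., PARRILO, P. A., and THOMAS, R. R., *Lifts of Convex Sets and Cone Factorizations,* Mathematics of Operations Research, Vol. 38, 2013.
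15. BOCHNAK, J., COSTE, M., and ROY, M. F., *Real Algebraic Geometry,* Springer, Berlin, Germany, 1998.
16. KUHLMANN, K., KUHLMANN, F. V., and SHELAH, S., *Symmetrically Complete Ordered Sets, Abelian Groups and Fields,* arXiv:1308.0780, 2013, Corollary 6 and Theorem 7.
17. KAPLANSKY, I., *Maximal Fields with Valuations,* Duke Mathematical Journal, Vol. 9, 1942.
18. SAUNDERSON, J., *A Convex Form That Is Not a Sum of Squares,* Mathematics of Operations Research, Vol. 48, 2023.
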